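# Integral Deconvolution of an L₂-convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

An L₂-convex function on $\mathbf Z^V$ is the infimal convolution of two L-convex functions. Tamura proved that the two factors can be chosen so that the infimum is attained. We ask whether they can be chosen integer-valued whenever their convolution is integer-valued, and show that this holds if and only if $|V|\le4$. The positive result is obtained from the octahedron recurrence. For $|V|\ge5$, we construct an integer-valued L₂-convex function such that every representation of it as a convolution of finitely many L-convex functions has a factor taking an irrational value. In any number of variables, if the effective domain is bounded modulo the all-one vector, then the two factors of an integer-valued L₂-convex function are themselves integer-valued up to additive constants.

## 1 Introduction

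Integrality is a central theme of discrete convex analysis [7, 8]. Its duality theorems, which extend Edmonds' polymatroid intersection theorem [2], produce integral solutions from integral data. For L₂-convex functions, the conjugate counterpart of polymatroid intersection, "integral data" can mean two things: the function may be integer-valued, or it may be built from integer-valued factors. The integral conjugacy theorem [8, Theorem 8.48] is proved under the second condition, whereas only the first can be read from the function values. This paper determines the numbers of variables for which the two conditions agree.

Let $V$ be a set of $n\ge1$ elements. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, and put $e_v=\chi_{\{v\}}$, $\mathbf 1=\chi_V$ and $x(S)=\langle x,\chi_S\rangle$. The effective domain $\mathrm{dom}\,g$ of a function $g$ is the set where its value is real. A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,g\ne\emptyset$ is *L-convex* if, for some $r\in\mathbf R$,

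$$g(p)+g(q)\ge g(p\wedge q)+g(p\vee q),\qquad g(p+\mathbf 1)=g(p)+r\qquad(p,q\in\mathbf Z^V),$$

where $\wedge$ and $\vee$ are the componentwise minimum and maximum. It is *L₂-convex* if it equals the convolution

$$(g_1\Box g_2)(p)=\inf\{g_1(p_1)+g_2(p_2)\mid p_1+p_2=p,\ p_1,p_2\in\mathbf Z^V\}\tag{1}$$

of two L-convex functions. We then call $(g_1,g_2)$ a *deconvolution* of $g$.

A function is *finite* if all its values are real, and *integer-valued* if they lie in $\mathbf Z\cup\{+\infty\}$. A deconvolution is *exact* if the infimum in (1) is always attained, and *integral* if both factors are integer-valued. Every integral deconvolution is exact. Tamura [12, Theorem 2] proved that every L₂-convex function has an exact deconvolution. The following example shows that exactness says little about integrality.

**Example 1** On $\mathbf Z^2$, let

$$g_1(p)=\sqrt2\,\max\{0,p(1)-p(2)\},\qquad g_2(p)=\max\{0,p(2)-p(1)\}.$$

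This is an exact deconvolution of the zero function, but no additive constant makes $g_1$ integer-valued. The irrational values occur at points that are never used to attain (1). Replacing them by zero gives an integral deconvolution. ∎

Our first main result says that such a repair is always possible in at most four variables.

**Theorem 2** *If $|V|\le4$, then every integer-valued L₂-convex function on $\mathbf Z^V$ has an integral deconvolution.*

Our second main result says that, from five variables on, any fractional part can be forced, even if more factors are allowed.

**Theorem 3** *Let $|V|\ge5$ and $\alpha\in\mathbf R$. There is an integer-valued L₂-convex function $g$ on $\mathbf Z^V$ with the following property. Whenever $g=h_1\Box\cdots\Box h_m$ with L-convex functions $h_1,\dots,h_m$, there are an index $i$ and points $p,q\in\mathrm{dom}\,h_i$ such that*

$$h_i(p)-h_i(q)\in\alpha+\mathbf Z.$$

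*For $|V|=5$, the function $g$ can be chosen finite.*

For irrational $\alpha$, this function is not a convolution of finitely many rational-valued L-convex functions.

We give two applications. As in [12], we call $g$ *essentially bounded* if $\mathrm{dom}\,g$ is finite modulo $\mathbf Z\mathbf 1$. A step in the proof of Theorem 2 shows that such functions need no repair.

**Theorem 4** *Let $g$ be an essentially bounded, integer-valued L₂-convex function in any number of variables. For every deconvolution $(g_1,g_2)$ of $g$, there is $\gamma\in\mathbf R$ such that $(g_1-\gamma,g_2+\gamma)$ is integral.*

The second application concerns the integral conjugate

$$g^\bullet(x)=\sup\{\langle x,p\rangle-g(p)\mid p\in\mathbf Z^V\}\qquad(x\in\mathbf Z^V).$$

The integral conjugates of the integer-valued L-convex functions are exactly the integer-valued *M-convex* functions [8, Theorem 8.12].

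**Theorem 5** *The statement "for every integer-valued L₂-convex function $g$ on $\mathbf Z^V$, the function $g^\bullet$ is the sum of two integer-valued M-convex functions" holds if and only if $|V|\le4$.*

Several integrality properties are known to hold without any assumption on the factors. L₂-convex functions are integrally convex [9]. Murota and Tamura [10] proved that an integer-valued integrally convex function has integral subgradients and satisfies $g^{\bullet\bullet}=g$. Moriguchi and Murota [6] showed that the convex hull of an L₂-convex set is box-TDI. To our knowledge, the existence of integral factors has not been studied.

Our proofs use two ideas from elsewhere. One is that the octahedron recurrence preserves discrete concavity, which is known from the theory of hives [1, 3, 4]. Proposition 10 is a version of this fact for L-convex functions. The other is the classical use of overlapping simplices to prove Minkowski indecomposability [11], on which Proposition 16 is modelled.

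Sections 2 and 3 prove Theorems 2 and 3, respectively. Section 4 proves Theorems 4 and 5.

## 2 Proof of the Positive Result

Let $g$ be an integer-valued L₂-convex function. The function $g$ and both factors of any deconvolution have the same slope $r$ along $\mathbf 1$ [12, Proposition 6], so $r$ is an integer. By subtracting $r\,p(v_0)$ from all three, for a fixed $v_0\in V$, we assume $r=0$. All L-convex functions below are therefore invariant under adding $\mathbf 1$. We count points modulo $\mathbf Z\mathbf 1$, and write $\equiv$ for equality modulo $\mathbf Z\mathbf 1$.

Put

$$D_Sh(p)=h(p+\chi_S)-h(p),\qquad \mathrm{osc}(p)=\max_v p(v)-\min_vp(v),$$

and write $h-x$ for the function $p\mapsto h(p)-\langle x,p\rangle$. We use the following standard facts, in which $h$ is L-convex.

**(A)** A point $p\in\mathrm{dom}\,h$ minimizes $h$ if and only if $D_Sh(p)\ge0$ for all $S$ [8, Theorem 7.14].

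**(B)** If $-k$ is L-convex, $h\ge k$ and $\mathrm{dom}\,h\cap\mathrm{dom}\,k\neq\emptyset$, then some affine function lies between $k$ and $h$ [8, Theorem 8.16].

**(C)** The convolution of $h$ with a separable convex function is L-convex, provided that it never equals $-\infty$ [8, Theorem 7.10].

**(D)** Let $h$ be finite, and let $\partial h(p)$ be the set of $x\in\mathbf R^V$ for which $p$ minimizes $h-x$. By (A), this is the base polytope of the submodular function $S\mapsto D_Sh(p)$. For each maximal chain of subsets of $V$, it contains the vector $x$ with $x(S)=D_Sh(p)$ along the chain [2]. Its support function $\sigma$ is the Lovász extension, which is L-convex and satisfies $\sigma(\chi_S)=D_Sh(p)$ [5, 8].

**(E)** A finite function is submodular if and only if the submodular inequality holds on every *unit square* $\{p,\,p+e_i,\,p+e_j,\,p+e_i+e_j\}$ with $i\ne j$.

A set $S$ is *proper* if $\emptyset\ne S\ne V$. For proper $S$, define a partial order on $\mathbf Z^V/\mathbf Z\mathbf 1$ by

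$$p\le_Sq\iff\min_{v\in S}(q-p)(v)\ge\max_{v\notin S}(q-p)(v).$$

Our first two propositions use exchange arguments of the kind found in [12, Proposition 9].

**Proposition 6** *Let $h$ be L-convex. If $p+\chi_S\le_Sq$, then*

$$h(p)+h(q)\ge h(p+\chi_S)+h(q-\chi_S).$$

*In particular, if $h$ is finite, then $D_Sh$ is nondecreasing with respect to $\le_S$.*

**Proof.** We may assume that $p,q\in\mathrm{dom}\,h$, that $q-p\ge1$ on $S$, and that $q-p\le0$ outside $S$. Put $s=p\vee q\in\mathrm{dom}\,h$. Submodularity for the pairs $(s,p+\mathbf 1)$ and $(q,s-\chi_S)$ gives

$$h(s)+h(p)\ge h(p+\chi_S)+h(s-\chi_S),\qquad h(q)+h(s-\chi_S)\ge h(q-\chi_S)+h(s).$$

All these values are real, and adding the inequalities proves the assertion. ∎

**Proposition 7** *Let $h$ be L-convex and let $R\ge0$ be an integer. Suppose that for every proper $S$ there is $a_S\in\mathrm{dom}\,h$ with $\mathrm{osc}(a_S)\le R$ and $D_Sh(a_S)\ge0$. Then $h$ has a minimizer $q$ with $\mathrm{osc}(q)\le(n-1)R$.*

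**Proof.** Let $q\in\mathrm{dom}\,h$ have $\mathrm{osc}(q)>(n-1)R$. Then two consecutive values among its sorted components differ by at least $R+1$. Let $S$ index the components above this gap. We have $a_S+\chi_S\le_Sq$, so Proposition 6 gives $h(q-\chi_S)\le h(q)$. Moreover, $\mathrm{osc}(q-\chi_S)=\mathrm{osc}(q)-1$. By repetition, the infimum of $h$ equals its minimum over the finitely many points with $\mathrm{osc}(q)\le(n-1)R$. ∎

Given a deconvolution $(g_1,g_2)$, call $(p_1,p_2)$ an *optimal pair* if

$$g_1(p_1)+g_2(p_2)=g(p_1+p_2)<+\infty.$$

With $A_i(x)=\arg\min(g_i-x)$, we have

$$(p_1,p_2)\text{ is optimal}\iff(p_1,p_2)\in A_1(x)\times A_2(x)\text{ for some }x\in\mathbf R^V.\tag{2}$$

The implication from right to left is immediate. For the converse, apply (B) to $g_1$ and $q\mapsto g(p_1+p_2)-g_2(p_1+p_2-q)$, which agree at $p_1$. Any $x$ in (2) satisfies $x(V)=0$.

**Proposition 8** *For every deconvolution $(g_1,g_2)$ of $g$, there is $\gamma\in\mathbf R$ such that $g_1(p_1)-\gamma$ and $g_2(p_2)+\gamma$ are integers for all optimal pairs $(p_1,p_2)$.*

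**Proof.** Suppose that $A_1(x)$ and $A_2(x)$ are nonempty. By (2), $g_1(p_1)+g_2(p_2)$ is an integer on their product. Thus $g_1$ has a constant residue $\theta(x)\in\mathbf R/\mathbf Z$ on $A_1(x)$.

Take two optimal pairs $(p_1,p_2)$ and $(q_1,q_2)$, with corresponding vectors $x$ and $y$. Put $x_t=(1-t)x+ty$ for $0\le t\le1$. For every $S$ and $i=1,2$,

$$x_t(S)\le\max\{x(S),y(S)\}\le\max\{D_Sg_i(p_i),D_Sg_i(q_i)\}.$$

By Proposition 7, there is a finite set $W$, independent of $t$, that meets both $A_1(x_t)$ and $A_2(x_t)$. The closed sets $\{t\mid w\in A_1(x_t)\}$, for $w\in W$, cover $[0,1]$, and $\theta(x_t)$ is constant on each. Since $[0,1]$ is connected, $\theta(x)=\theta(y)$. ∎

Call $p$ *visible* if $(p,q)$ is an optimal pair for some $q$. By Proposition 8, the values of $g_1$ need repair only at the other points. To locate them when $g_1$ and $g_2$ are finite, define, for proper $S$,

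$$U_S=\{p\mid D_Sg_1(p-\chi_S)>D_Sg_2(q)\text{ for all }q\}.\tag{3}$$

**Proposition 9** *If $g_1$ and $g_2$ are finite, then a point is visible if and only if it belongs to no $U_S$.*

**Proof.** Applying (A) to $s\mapsto g_1(p+q-s)+g_2(s)$ shows that $(p,q)$ is optimal if and only if

$$D_Sg_2(q)\ge D_Sg_1(p-\chi_S)\quad\text{for all proper }S.\tag{4}$$

Hence a visible point belongs to no $U_S$.

Conversely, let $p$ belong to no $U_S$. Let $\sigma$ be the support function of $\partial g_1(p)$, so that $\sigma(-\chi_S)=-D_Sg_1(p-\chi_S)$. The function $h(q)=g_2(q)+\sigma(-q)$ is L-convex. By (3) and Proposition 6, for sufficiently large $R$ and all proper $S$,

$$D_Sh(R\chi_S)=D_Sg_2(R\chi_S)+\sigma(-\chi_S)\ge0.$$

Thus $h$ has a minimizer $q$ by Proposition 7. Subadditivity of $\sigma$ gives $0\le D_Sh(q)\le D_Sg_2(q)+\sigma(-\chi_S)$, which is (4). ∎

We next describe the repair. Let $n=4$ and $|S|=2$. Label the elements so that $S=\{1,2\}$, and put

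$$u_1=e_1,\qquad u_2=e_2,\qquad u_3=-e_3,\qquad u_4=-e_4.$$

These vectors generate the order $\le_S$, and $u_1+u_2\equiv u_3+u_4\equiv\chi_S$. A set $U\subseteq\mathbf Z^V/\mathbf Z\mathbf 1$ is *$S$-admissible* if it is upward closed under $\le_S$ and each of its points has only finitely many points of $U$ below it. We may then use induction along $\le_S$ on $U$.

**Proposition 10** *Let $h$ be a finite L-convex function on $\mathbf Z^4$, and let $U$ be $S$-admissible. Define $h'=h$ outside $U$, and for $p\in U$ define*

$$h'(p)=\min\{h'(p-u_1)+h'(p-u_2),\ h'(p-u_3)+h'(p-u_4)\}-h'(p-\chi_S).\tag{5}$$

*Then $h'$ is L-convex. Furthermore, $h'(p)\ge h(p)$ whenever $p-\chi_S\notin U$.*

**Proof.** Write $\nabla_if(p)=f(p)-f(p-u_i)$. By (E), we must prove the following at every point:

$$\nabla_1\nabla_2h'\le0,\qquad\nabla_3\nabla_4h'\le0,\qquad\nabla_i\nabla_jh'\ge0\quad(i\in\{1,2\},\ j\in\{3,4\}).\tag{6}$$

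These inequalities hold outside $U$, because the complement of $U$ is downward closed. Let $p\in U$, and assume (6) at the four points $p-u_k$. Equation (5) says that

$$\max\{\nabla_1\nabla_2h'(p),\ \nabla_3\nabla_4h'(p)\}=0.$$

This gives the first two inequalities. By symmetry, assume $\nabla_1\nabla_2h'(p)=0$. Let $\{i,i'\}=\{1,2\}$ and $j\in\{3,4\}$. Expanding $\nabla_1\nabla_2\nabla_jh'(p)$ in two ways yields

$$\nabla_i\nabla_jh'(p)=\nabla_i\nabla_jh'(p-u_{i'})-\nabla_1\nabla_2h'(p-u_j)\ge0.$$

This proves (6).

For the last assertion, let $p\in U$ and $p-\chi_S\notin U$. Then $p-u_k-\chi_S\notin U$, so $h'(p-u_k)\ge h(p-u_k)$ for every $k$ by induction. Now (5) and the submodularity of $h$ give $h'(p)\ge h(p)$. ∎

For the next two propositions, assume that $g$ is finite and that the differences $D_{\{v\}}g$ are bounded. For $|B|\in\{1,n-1\}$, let $M_B$ be the integer $\max_pD_Bg(p)$. Call a deconvolution *normalized* if it is exact, both factors are finite, and $D_Bg_i\le M_B$ for all these $B$ and $i=1,2$.

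Every exact deconvolution can be normalized. Indeed, put

$$\psi(p)=\sum_{v\in V}\max\{M_{\{v\}}\,p(v),\ -M_{V\setminus\{v\}}\,p(v)\}.$$

Then $g\Box\psi=g$ and $g_i\Box\psi\le g_i$. By (C) and the subadditivity of $\psi$, the pair $(g_1\Box\psi,g_2\Box\psi)$ is a normalized deconvolution. An integer-valued factor remains integer-valued under this operation.

**Proposition 11** *For a normalized deconvolution with $n\le4$, the sets (3) have the following properties.*

(a) *$U_S$ is empty unless $n=4$ and $|S|=2$.*

(b) *If $n=4$ and $|S|=2$, then $U_S$ is $S$-admissible.*

(c) *If $p\in U_S$ and $p+\chi_A\in U_T$ for some $A\subseteq V$, then $S=T$.*

**Proof.** Let $|B|\in\{1,n-1\}$. Choose $p$ with $D_Bg(p)=M_B$ and an optimal pair $(p_1,p_2)$ with sum $p$. By (1), $D_Bg(p)\le D_Bg_i(p_i)$. Hence $D_Bg_1$ and $D_Bg_2$ both attain the maximum $M_B$. Passing to the complement of $B$, we see that both also attain the minimum $-M_{V\setminus B}$. This proves (a), and we assume $n=4$ from now on.

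(b): Upward closure follows from Proposition 6. Fix $p\in U_S$ and a generator $u_k$. Write $u_k\equiv\chi_B$ and $\chi_S\equiv\chi_B+\chi_{B'}$, where $|B|=|B'|\in\{1,3\}$. For large $R$, Proposition 6 shows that $D_Bg_1$ attains its minimum at $q=p-R\chi_B-\chi_S$. Therefore

$$D_Sg_1(q)=D_Bg_1(q)+D_{B'}g_1(q+\chi_B)\le M_{B'}-M_{V\setminus B}.$$

At a maximizer $q'$ of $D_{B'}g_2$, on the other hand,

$$D_Sg_2(q')=D_{B'}g_2(q')+D_Bg_2(q'+\chi_{B'})\ge M_{B'}-M_{V\setminus B}.$$

Thus, for some $R$, none of the four points $p-Ru_k$ lies in $U_S$. By upward closure, if $p-\sum_k\lambda_ku_k\in U_S$ with integers $\lambda_k\ge0$, then every $\lambda_k$ is less than $R$.

(c): By (D), there is $x$ such that both $p$ and $p+\chi_A$ minimize $g_1-x$. By (3), we have $x(S)>D_Sg_2(q)$ and $x(T)>D_Tg_2(q)$ for all $q$. Submodularity gives

$$x(S\cap T)+x(S\cup T)>D_{S\cap T}\,g_2(q)+D_{S\cup T}\,g_2(q)\qquad(q\in\mathbf Z^V).\tag{7}$$

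Suppose $S\ne T$. If $T=V\setminus S$, then (7) reads $0>0$. Otherwise, $|S\cap T|=1$ and $|S\cup T|=3$. Take $q=R(\chi_{S\cap T}+\chi_{S\cup T})$ with $R$ large. By Proposition 6, the right side of (7) equals $M_{S\cap T}+M_{S\cup T}$. This is a contradiction, since $x(B)\le D_Bg_1(p)\le M_B$ for $|B|\in\{1,3\}$. ∎

**Proposition 12** *If $n\le4$ and $g$ is finite with bounded differences, then $g$ has an integral deconvolution with finite factors.*

**Proof.** Take an exact deconvolution, which exists by Tamura's theorem, and normalize it. By Proposition 8, after transferring a constant between the factors, we may assume that $g_1$ is integral at the visible points.

Keep the sets $U_S$ of this deconvolution fixed. Starting from $g_1$, apply Proposition 10 to each nonempty $U_S$ in turn, and let $g_1'$ be the resulting finite L-convex function. By Propositions 9 and 11(c), the sets $U_S$ are disjoint, and for $p\in U_S$ each point on the right side of (5) either lies in $U_S$ or is visible. Thus $g_1'$ is integer-valued by induction, and it agrees with $g_1$ at the visible points.

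We claim that

$$D_Sg_1'(p-\chi_S)>D_Sg_2(q)\qquad(p\in U_S,\ q\in\mathbf Z^V).\tag{8}$$

If $p-\chi_S\notin U_S$, this follows from (3) and the last assertion of Proposition 10. Every point of $U_S$ is obtained from such a point by adding a nonnegative multiple of $\chi_S$. Proposition 6 for $g_1'$ therefore proves (8).

If $p\in U_S$, then by (8) the replacement of $(p,q)$ by $(p-\chi_S,q+\chi_S)$ decreases $g_1'(p)+g_2(q)$. After finitely many replacements, the first point leaves $U_S$ and is visible. Hence $g_1'(p)+g_2(q)\ge g(p+q)$ for all $p$ and $q$. Equality still holds at the old optimal pairs, so $(g_1',g_2)$ is an exact deconvolution of $g$.

Normalize this pair, and repeat the argument with the factors interchanged. We obtain an exact deconvolution in which one factor is integer-valued and the other is integer-valued up to a constant. That constant is an integer because $g$ is integer-valued. ∎

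**Proof of Theorem 2.** We may assume $g(\mathbf 0)=0$. By Tamura's theorem and (2), there is $x$ with $g(p)\ge\langle x,p\rangle$ for all $p$. For integers $N\ge\|x\|_\infty$, put

$$g^N=g\,\Box\,N\|\cdot\|_1.$$

Then $g^N\ge\langle x,\cdot\rangle$ and $g^N(\mathbf 0)=0$. The function $g^N$ is finite and integer-valued, has bounded differences, and is L₂-convex by (C). For $q\ne p$,

$$g(q)+N\|p-q\|_1\ge\langle x,p\rangle+N-\|x\|_\infty,$$

so $g^N$ converges pointwise to $g$.

Let $(g_1^N,g_2^N)$ be the deconvolution of $g^N$ given by Proposition 12. By translating the factors in opposite directions and transferring an integer constant, we may assume $g_1^N(\mathbf 0)=g_2^N(\mathbf 0)=0$. It follows that $g_i^N\ge g^N\ge\langle x,\cdot\rangle$.

Fix $p$, and put $R=\mathrm{osc}(p)$ and $h(q)=g_1^N(q)+g_2^N(p-q)$. For proper $S$, we have $\mathbf 0\le_SR\chi_S$ and $p-R\chi_S\le_S\mathbf 0$. Proposition 6 gives

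$$D_Sh(R\chi_S)\ge D_Sg_1^N(\mathbf 0)-D_Sg_2^N(-\chi_S)=g_1^N(\chi_S)+g_2^N(-\chi_S)\ge0.$$

By Proposition 7,

$$g^N(p)=\min\{g_1^N(q)+g_2^N(p-q)\mid\mathrm{osc}(q)\le(n-1)\,\mathrm{osc}(p)\}.\tag{9}$$

A diagonal argument gives a subsequence along which both factors converge pointwise in $\mathbf Z\cup\{+\infty\}$. The limits vanish at $\mathbf 0$ and are L-convex. The minimum in (9) is over a finite set independent of $N$, so (9) passes to the limit. So does the inequality $g_1^N(q)+g_2^N(p-q)\ge g^N(p)$ for every $q$. The limits thus form an integral deconvolution of $g$. ∎

## 3 Proof of the Negative Result

We construct an L-convex function that takes integer values on a half-space. These values encode the binary digits of $\alpha$, and they force the value at the origin of every L-convex extension. A second factor then hides the complement of the half-space.

Assume $|\alpha|<1$, without loss of generality, and let $V=\{1,\dots,5\}$. We identify $\mathbf Z^V/\mathbf Z\mathbf 1$ with $\mathbf Z^4$ through the coordinates

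$$(a,b,c,d)=\bigl(p(1)-p(2),\ p(2)-p(3),\ p(2)-p(4),\ p(2)-p(5)\bigr),$$

and put

$$\tau=a+b+c+d=p(1)+2p(2)-p(3)-p(4)-p(5).$$

Let $\nabla_a,\dots,\nabla_d$ be the backward differences in these coordinates, and define

$$F=\nabla_a\nabla_b,\qquad H=-\nabla_c\nabla_d.$$

The conditions $Fh\ge0$ and $Hh\ge0$ are the submodular inequalities on the unit squares with directions $\{e_1,e_3\}$ and $\{e_4,e_5\}$, respectively. The involution $\iota(a,b,c,d)=(c,d,a,b)$ preserves $\tau$ and satisfies

$$F(-h\circ\iota)=(Hh)\circ\iota,\qquad H(-h\circ\iota)=(Fh)\circ\iota.\tag{10}$$

Let $z_k=k(1,1,-1,-1)$ for $k\ge0$. Let $\mathcal F^+$ consist of the points $z_k+w$ with $k\ge0$ and

$$w\in\{(1,0,0,0),\ (0,1,0,0),\ (1,-1,0,0),\ (-1,1,0,0),\ (1,1,-1,0)\}.$$

Let $\mathcal H^+$ consist of the points $z_k+w$ with $k\ge0$ and

$$w\in\bigl(\{0,1\}^2\times\{0\}\times\{0,-1\}\bigr)\cup\{(1,1,-1,0),\ (1,1,-2,0)\}.$$

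Finally, put $\mathcal F=\mathcal F^+\cup\iota\mathcal H^+$ and $\mathcal H=\iota\mathcal F$. We consider the system

$$F\eta\ge0\ \text{ on }\mathcal F,\qquad H\eta\ge0\ \text{ on }\mathcal H.\tag{11}$$

**Proposition 13** *There is a function $\varphi:\mathbf Z^4\to[-2,2]$ with the following properties.*

(a) *It takes integer values where $\tau<0$.*

(b) *It satisfies (11), with strict inequality at the points where $\tau<0$.*

(c) *Every solution $\eta:\mathbf Z^4\to\mathbf R$ of (11) that agrees with $\varphi$ where $\tau<0$ satisfies $\eta(\mathbf 0)=\alpha$.*

**Proof.** Put $\zeta_0=\alpha$. Recursively, let $\delta_k$ be $2\zeta_k$ rounded toward zero, and put $\zeta_{k+1}=2\zeta_k-\delta_k$. Then $|\zeta_k|<1$ and $\delta_k\in\{-1,0,1\}$. Define $\varphi_\alpha$ by the following table for $k\ge0$, and let it vanish elsewhere. The twelve offsets $w$ are distinct modulo $\mathbf Zz_1$, as the invariants $a-b$, $c-d$ and $\tau$ show.

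| $w$ | $\varphi_\alpha(z_k+w)$ |
|---|---|
| $(0,0,0,0)$, $(1,0,0,0)$, $(0,1,0,0)$, $(1,0,-1,0)$, $(0,1,-1,0)$ | $\zeta_k$ |
| $(1,1,-1,0)$ | $2\zeta_k$ |
| $(1,1,-2,0)$, $(1,1,-3,0)$ | $\delta_k$ |
| $(0,0,-1,-1)$, $(1,1,0,-1)$ | $-1$ |
| $(0,0,-1,-2)$, $(1,1,0,0)$ | $-2$ |

The function $\varphi_\alpha$ and the sets $\mathcal F^+$ and $\mathcal H^+$ are symmetric in $a$ and $b$. Up to this symmetry, the next table lists $F\varphi_\alpha$ on $\mathcal F^+$ and $H\varphi_\alpha$ on $\mathcal H^+$.

| row | operator | $w$ | value at $z_k+w$ |
|---|---|---|---|
| 1 | $F$ | $(1,-1,0,0)$ | $0$ |
| 2 | $F$ | $(1,0,0,0)$ | $\zeta_k-\zeta_k=0$ |
| 3 | $F$ | $(1,1,-1,0)$ | $2\zeta_k-\zeta_k-\zeta_k=0$ |
| 4 | $H$ | $(1,0,0,-1)$ | $0$ |
| 5 | $H$ | $(1,0,0,0)$ | $-\zeta_k+\zeta_k=0$ |
| 6 | $H$ | $(1,1,-2,0)$ | $-\delta_k+\delta_k=0$ |
| 7 | $H$ | $(1,1,-1,0)$ | $-2\zeta_k+\delta_k+\zeta_{k+1}=0$ |
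| 8 | $H$ | $(0,0,0,0)$ | $1-\zeta_k$ |
| 9 | $H$ | $(0,0,0,-1)$ | $-1+2=1$ |
| 10 | $H$ | $(1,1,0,0)$ | $2+2\zeta_k-1-\zeta_{k+1}=1+\delta_k$ |
| 11 | $H$ | $(1,1,0,-1)$ | $1+\zeta_{k+1}$ |

All entries are nonnegative, and only row 9 has $\tau<0$.

Define $\varphi(\mathbf 0)=\alpha$, and $\varphi=\varphi_\alpha-\varphi_{-\alpha}\circ\iota$ elsewhere. With $t=a+b-c-d$, the two terms are supported, away from the origin, in $t>0$ and $t<0$, respectively. Thus $|\varphi|\le2$, and (a) holds.

Among the vertices of the unit squares in the second table and their images under $a\leftrightarrow b$, those with $t<0$ have the form $(a,b,0,0)$ with $ab\le0$. The function $\varphi_{-\alpha}\circ\iota$ vanishes at these vertices. Hence the table also holds for $\varphi$. Since $-\varphi\circ\iota$ is the function constructed in the same way from $-\alpha$, (10) completes the proof of (b).

For (c), put $\xi=\eta-\varphi$, which vanishes where $\tau<0$. Fix $k$, and abbreviate $\xi(z_k+w)$ to $[w]$. Since rows 1–7 are zero, $\xi$ satisfies the corresponding inequalities of (11). Rows 1, 4 and 6 give

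$$[1,-1,0,0]\ge0,\qquad[1,0,0,-1]\le0,\qquad[1,1,-2,0]\le0.$$

Rows 2 and 5 then give

$$\xi(z_k)\le[1,0,0,0]\le[1,0,-1,0],$$

and symmetrically $\xi(z_k)\le[0,1,-1,0]$. Rows 3 and 7 now yield

$$2\xi(z_k)\le[1,0,-1,0]+[0,1,-1,0]\le[1,1,-1,0]\le\xi(z_{k+1}).$$

On the other hand, row 8 gives $\xi(z_k)\le1-\zeta_k<2$. Therefore $2^k\xi(\mathbf 0)<2$ for all $k$, and $\eta(\mathbf 0)\le\alpha$. The same argument for $-\eta\circ\iota$ and $-\alpha$ gives $\eta(\mathbf 0)\ge\alpha$. ∎

The function $\varphi$ need not be submodular on the other unit squares. The next proposition lets us add slack to them without adding any to (11).

**Proposition 14** *There is $\omega:\mathbf Z^4\to\mathbf Z$ with $|\omega|\le30$ such that $F\omega=-2$ on $\mathcal F$ and $F\omega\ge-1$ elsewhere, while $H\omega=-2$ on $\mathcal H$ and $H\omega\ge-1$ elsewhere.*

**Proof.** The pairs $(a,b)$ occurring in $\mathcal F^+$ and in $\iota\mathcal H^+$ are, respectively,

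$$(k,k)+\{(1,0),(0,1),(1,-1),(-1,1),(1,1)\},$$
$$(-k,-k)+\{(0,0),(0,-1),(-1,0),(-2,0)\},$$

with $k\ge0$. These pairs are all distinct. Consequently, each nonempty fibre $\{(c,d)\mid(a,b,c,d)\in\mathcal F\}$ is a single point or a translate of $\{0,1\}^2$. In either case it is a product set.

Let $P$ and $P'$ be the projections of $\mathcal F$ to the coordinates $(a,b,c)$ and $(a,b,d)$. Define

$$\nu(a,b,c,d)=\#\{(a',b')\le(a,b)\mid(a',b',c)\in P\}+\#\{(a',b')\le(a,b)\mid(a',b',d)\in P'\}.$$

The set $\mathcal F$ is a union of 15 progressions with step $\pm z_1$. Each value of $c$, and each value of $d$, thus occurs in $\mathcal F$ at most 15 times, so $0\le\nu\le30$.

Each term of $\nu$ is independent of one of $c$ and $d$, so $H\nu=0$. Moreover, $F\nu$ counts how many of the conditions $(a,b,c)\in P$ and $(a,b,d)\in P'$ hold. Because the fibres are product sets, this count is 2 exactly on $\mathcal F$. By (10), $\omega=\nu\circ\iota-\nu$ has the required properties. ∎

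Define $Q(p)=\sum_{i<j}\kappa_{ij}(p(i)-p(j))^2$, where

$$\kappa_{13}=\kappa_{45}=9,\qquad\kappa_{23}=2000,\qquad\kappa_{24}=\kappa_{25}=1009,$$

and the other five coefficients equal 1000. Put $S=\{1,2\}$, $K=2009$ and $\beta=-4K$. Our two factors are

$$g_1=Q+9\omega+\varphi,\qquad g_2(q)=\begin{cases}k\beta&(q\equiv k\chi_S\text{ for an integer }k\ge0),\\+\infty&(\text{otherwise}).\end{cases}$$

**Proposition 15** *The following statements hold.*

(a) *The functions $g_1$ and $g_2$ are L-convex. The submodular inequality for $g_1$ is strict on every unit square contained in $\{\tau<0\}$.*

(b) *The difference $g_1(p)-g_1(p-\chi_S)$ is less than $\beta$ if $\tau(p)<0$, and greater than $\beta$ if $\tau(p)\ge0$.*

(c) *The function $g=g_1\Box g_2$ is finite and integer-valued, the convolution is exact, and $g=g_1$ where $\tau<0$.*

**Proof.** (a): The function $g_2$ is linear on a sublattice invariant under $\pm\mathbf 1$, so it is L-convex.

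For $g_1$, we have $Fg_1=18+9F\omega+F\varphi$. This equals $F\varphi$ on $\mathcal F$ and is at least $18-9-8=1$ elsewhere. The same holds for $H$ and $\mathcal H$. Since $|9\omega+\varphi|\le272$, the submodular inequality on a unit square in any other pair of directions has slack at least $2000-4\cdot272>0$. The assertion follows from (E) and Proposition 13(b).

(b): The array $(\kappa_{ij})_{i\in S,\,j\notin S}$ has row sums $K$ and $2K$, and all its column sums are $K$. Hence

$$Q(p)-Q(p-\chi_S)=2K\tau(p)-3K.$$

This is at most $\beta-K$ if $\tau(p)<0$, and at least $\beta+K$ otherwise. The remaining terms contribute at most $544<K$ in absolute value.

(c): We have $\tau(\chi_S)=3$. By (b), the minimum of $g_1(p-k\chi_S)+k\beta$ over $k\ge0$ is attained at the least $k\ge0$ with $\tau(p-k\chi_S)<0$. Its value is an integer by Proposition 13(a). ∎

It remains to show that every representation of $g$ has a factor reproducing $g_1$ on the half-space.

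**Proposition 16** *Let $g=h_1\Box\cdots\Box h_m$ with L-convex functions $h_i$. Then there are an index $i$, a vector $s\in\mathbf Z^V$ and $\gamma\in\mathbf R$ such that*

$$h_i(p-s)+\gamma=g_1(p)\qquad(\tau(p)<0).$$

**Proof.** All $h_i$ have the same slope along $\mathbf 1$, since otherwise their convolution would take the value $-\infty$. This slope equals that of $g$, which is zero.

For $\tau(p)<0$, a *chain at $p$* is a set

$$C=\{p-\chi_S,\ p-e_u,\ p,\ p+e_v,\ p+e_v+e_{v'}\}+\mathbf Z\mathbf 1,$$

where $u\in S$ and $v,v'$ are distinct elements of $\{3,4,5\}$. It lies in $\{\tau<0\}$, and its five points modulo $\mathbf 1$ are affinely independent. In $\mathbf Z^V$, it is an increasing sequence $(y_\ell)_{\ell\in\mathbf Z}$ whose steps run cyclically through the five unit vectors.

Fix such a chain, and let $x(j)$ be the increment of $g_1$ along its step $e_j$. Then $x$ is integral, $x(V)=0$, and $x(S)<\beta$ by Proposition 15(b). We first show that

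$$\arg\min(g-x)=C.\tag{12}$$

By (D), the lattice $A=\arg\min(g_1-x)$ contains $C$. Each $q\in A$ satisfies $g_1(q)-g_1(q-\chi_S)\le x(S)<\beta$, and hence $\tau(q)<0$. By Proposition 15(a), $A$ contains no unit square.

Suppose that $q\in A\setminus C$. Take the largest $\ell$ with $y_\ell\le q$, and write $y_{\ell+1}=y_\ell+e_j$. The sequence $q\wedge y_k$, for $k\ge\ell$, lies in $A$ and increases from $y_\ell$ to $q$ by zero or unit steps. It therefore contains $y_\ell+e_{j'}$ for some $j'\ne j$. Taking the join with $y_{\ell+1}$ produces a unit square in $A$, a contradiction. Thus $A=C$. Since $\arg\min(g_2-x)=\mathbf Z\mathbf 1$ and $g_1\Box g_2$ is exact, (12) follows.

Next, put

$$\mu_i=\inf(h_i-x),\qquad E_i=\{q\mid(h_i-x)(q)<\mu_i+1/m\}.$$

The numbers $\mu_i$ are real and sum to $\min(g-x)$. Since $g-x$ is integer-valued, (12) gives $E_1+\dots+E_m\subseteq C$. Conversely, if $q=\sum q_i\in C$ and $\sum h_i(q_i)<g(q)+1/m$, then $q_i\in E_i$ for every $i$. Hence

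$$E_1+\dots+E_m=C.$$

If two of the $E_i$ each contained two points distinct modulo $\mathbf 1$, then $C$ would contain points $q$, $q+w$, $q+w'$ and $q+w+w'$ with $w,w'\not\equiv\mathbf 0$. This contradicts affine independence. Thus exactly one $E_i$ has more than one point modulo $\mathbf 1$.

It follows that the infimum defining $(h_1\Box\cdots\Box h_m)(q)$ is attained for each $q\in C$, by a decomposition $q=s_1(q)+\dots+s_m(q)$ whose terms are unique modulo $\mathbf 1$. By uniqueness, the terms depend only on $q$, and not on the chain. On each chain, one of the maps $s_i$ is injective modulo $\mathbf 1$ and the others are constant. Two chains sharing two points modulo $\mathbf 1$ must have the same exceptional index and the same constants.

All chains at $p$ share $p$ and $p-\chi_S$. For each $w\in\{e_1,e_2,-e_3,-e_4,-e_5\}$, some chain at $p$ and some chain at $p-w$ share $p-w$ and $p-\chi_S$. Any two points with $\tau<0$ can be moved to a common point by subtracting these vectors, and such moves decrease $\tau$. Consequently, there is a single index $i$ such that all $s_j$ with $j\ne i$ are constant on $\{\tau<0\}$. The assertion holds with $s=\sum_{j\ne i}s_j$ and $\gamma=\sum_{j\ne i}h_j(s_j)$. ∎

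**Proof of Theorem 3.** For $|V|=5$, take the function $g$ of Proposition 15. Given $g=h_1\Box\cdots\Box h_m$, let $h(p)=h_i(p-s)+\gamma$ be as in Proposition 16. The submodular inequality

$$h(p)+h(p+e_4+e_5)\le h(p+e_4)+h(p+e_5)$$

shows, by induction on $\tau(p)$, that $h$ is finite.

The function $\eta=h-Q-9\omega$ agrees with $\varphi$ where $\tau<0$. It satisfies $F\eta=Fh\ge0$ on $\mathcal F$ and $H\eta=Hh\ge0$ on $\mathcal H$. By Proposition 13(c), $\eta(\mathbf 0)=\alpha$. Thus $h(\mathbf 0)\in\alpha+\mathbf Z$, whereas $h(q)\in\mathbf Z$ when $\tau(q)<0$. This gives the two required values of $h_i$.

For $V=\{1,\dots,n\}$ with $n>5$, identify $\mathbf Z^5$ with the subgroup

$$L=\{p\in\mathbf Z^V\mid p(5)=\dots=p(n)\},$$

and extend $g$, $g_1$ and $g_2$ by $+\infty$ outside $L$. The extended factors are L-convex. In any representation of the extended $g$, translate the factors by vectors summing to zero, so that every effective domain contains $\mathbf 0$. Each effective domain then lies in $L$, and the five-variable case applies. ∎

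## 4 Applications

We now derive Theorems 4 and 5.

**Proof of Theorem 4.** As in Section 2, assume $r=0$. Since $\mathrm{dom}\,g=\mathrm{dom}\,g_1+\mathrm{dom}\,g_2$, both summands are finite modulo $\mathbf Z\mathbf 1$.

Let $p_1\in\mathrm{dom}\,g_1$. Apply (B) to $g_1$ and the function equal to $g_1(p_1)$ on $p_1+\mathbf Z\mathbf 1$ and to $-\infty$ elsewhere. This gives $x$ with $p_1\in A_1(x)$, and hence $x(V)=0$. The function $g_2-x$ takes only finitely many values, so it has a minimizer $p_2$. By (2), $(p_1,p_2)$ is optimal. Likewise, every point of $\mathrm{dom}\,g_2$ occurs in an optimal pair. Proposition 8 completes the proof. ∎

**Proof of Theorem 5.** Let $g$ be an integer-valued L₂-convex function. If $(g_1,g_2)$ is an integral deconvolution, then $g^\bullet=g_1^\bullet+g_2^\bullet$ is a sum of two integer-valued M-convex functions.

Conversely, suppose that $g^\bullet=f_1+f_2$ with integer-valued M-convex functions $f_1$ and $f_2$. Since $g$ is integrally convex, $g^{\bullet\bullet}=g$ by [10, Theorem 3.2]. In particular, $\mathrm{dom}\,f_1\cap\mathrm{dom}\,f_2\ne\emptyset$. Under this condition, $(f_1+f_2)^\bullet=f_1^\bullet\Box f_2^\bullet$ by [8, Theorem 8.36]. Hence $(f_1^\bullet,f_2^\bullet)$ is an integral deconvolution of $g$.

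The assertion now follows from Theorem 2 and from Theorem 3 with $\alpha=1/2$. ∎
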